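# The Limits of Signal Planting with Nested Collectives

Claude

*Autonomous unpublished manuscript*

## Abstract

When several collectives edit the training data of one classifier, the bounds of Battiloro et al. tell each how much success to expect, provided the classifier is nearly Bayes-optimal. We show how far these guarantees extend to trained models on one explicit family, in which $M$ equal collectives plant nested patterns with alternating labels on independent binary features. With unlimited data, the guarantee for the Bayes classifier can be $0.99$ for every collective, and that classifier is a halfspace. Nevertheless, for every fixed $D$, the logistic-loss minimizer with interactions of order $D$ (equivalently, over all sums of depth-$D$ trees) gives average success only $\frac12+\Theta(M^{-1/2^D})$. Whatever the learner and the training data, an order-$D$ score with a dynamic range of $B$ bits gives at most $\frac12+O_D\big((B/M)^{1/(3\cdot 2^D)}\big)$. For $\log_2^2M\le B\le\sqrt M$, order $(1+o(1))\log_2\log M$ is necessary and sufficient to approach the guarantee.

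## 1 Introduction

Algorithmic Collective Action (ACA) lets users influence a model by coordinating the data they contribute. Joining a collective has a cost, so its members need to know beforehand whether the action will work. When other collectives act on the same model, the answer also depends on what they do.

Battiloro et al. [1] answer this question by comparing, at each planted feature value, the training mass behind each label. Their bound assumes a nearly Bayes-optimal classifier, and they test it on trained models with two collectives. Boosted trees always meet it. Logistic regression misses it twice, both times when one collective's pattern is contained in the other's. They attribute these failures to a signal that the linear model cannot represent.

This work asks whether that evidence can become a theorem. Does the guarantee hold whenever the model can represent the Bayes classifier, or whenever it has a few orders of feature interactions? Continuing the nesting from two collectives to $M$ shows that both answers are negative, and reveals how many interactions are needed.

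**Related Works.** Signal planting was formalized in [2] and given finite-sample guarantees in [3]. Multiple collectives were studied empirically in [4] and theoretically in [5, 1]. The learner's effect on a single collective was studied in [6], and the effect of a single backdoor trigger on linear models in [7].

Convex losses are known to fail on suitably chosen distributions even when a good halfspace exists [8, 9]. Here the distribution is produced by the standard planting strategy, and we obtain the rate of failure at every fixed interaction order. Our Bayes classifier is, up to relabeling, the ODD-MAX-BIT function. Beigel [10] showed that degree-$D$ integer polynomials representing its sign on *every* input need weight $2^{\Omega(M/D^2)}$; see [11] for later developments. Such bounds do not control average success, for which we find a very different threshold in $D$.

The exponent $2^{-D}$ also arises, through repeated square roots, in an upper bound on average sensitivity in [12]. There it was later improved to $1/2$ by Kane [13], whereas for our problem it is the true exponent of logistic training. We use Kane's theorem and Talagrand's isoperimetric inequality [14] as tools.

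**Contribution.** We prove three results for the nested family.

1. At every fixed order $D$, logistic training with unlimited data beats chance by $\Theta(M^{-1/2^D})$ (Theorem 3.1).
2. For scores of limited dynamic range, no learner and no editing strategy improves this exponent by more than a factor of three (Theorem 4.1).
3. Order $\log_2\log M+O(1)$ recovers the guarantee up to any fixed error, and logistic training at that order recovers it on average over the collectives (Theorem 5.1).

All proofs are in Appendix A.

## 2 Preliminaries and Setting

We use the model of [1]. Fix $\theta\in(0,\frac12]$ and a total collective mass $\bar\alpha\in(0,1)$, and let $M$ be even.

**Population.** The feature space is $\mathcal X=\{0,1\}^M$ and the labels are $\pm1$. Under the pre-edit distribution $P_0$, the features are independent $\mathrm{Bernoulli}(\theta)$ variables and the label is an independent fair sign. Thus the non-collective users favor neither label.

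**Collectives, Strategies, and Masses.** Collective $k\in\{1,\dots,M\}$ has mass $\bar\alpha/M$ and pre-edit distribution $P_0$. It plays the feature-label strategy $(x,y)\mapsto(g_k(x),\sigma_k)$, where
$$g_k(x)=(1,\dots,1,x_{k+1},\dots,x_M),\qquad \sigma_k=(-1)^k .$$
Let $g_0$ be the identity and $q_k$ the law of $g_k(x)$ under $P_0$. We write $\mathbb P_k$, $\mathbb E_k$ and $\|\cdot\|_k$ for probability, expectation and $L^2$ norm under $q_k$. The firm observes samples from the post-edit mixture
$$P=(1-\bar\alpha)P_0+\frac{\bar\alpha}{M}\sum_{k=1}^M q_k\otimes\delta_{\sigma_k}.$$

**Models.** A score $f:\mathcal X\to\mathbb R$ predicts $\operatorname{sgn}f$, with $\operatorname{sgn}0=-1$.

**Definition 2.1 (Order and range).** The class $\mathcal F_D$ of scores of *order* $D$ consists of the polynomials of degree at most $D$ on $\mathcal X$. A score has *range* $B$ if the ratio of any two of its nonzero absolute values is at most $2^B$.

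*Remark.* Logistic regression uses $\mathcal F_1$. The class $\mathcal F_D$ is also the set of all sums of real-valued decision trees of depth at most $D$. A sum of $T$ trees with $b$-bit fixed-point leaves has range $b+\log_2T$.

**Per-collective and Global Success.** We use the population versions of the metrics in [1]:
$$S_k(f)=\mathbb P_k[\operatorname{sgn}f=\sigma_k],\qquad G_{\rm w}(f)=\frac1M\sum_{k=1}^MS_k(f),\qquad G_{\min}(f)=\min_kS_k(f).$$
A constant classifier has $G_{\rm w}=\frac12$. Let $r(x)$ be the number of leading ones of $x$, and put
$$S_k^*=\mathbb P_k[\sigma_{r(x)}=\sigma_k],\qquad G^*=\frac1M\sum_{k=1}^MS_k^*.$$

**Proposition 2.2 (The guarantee).** *The rule $x\mapsto\sigma_{r(x)}$ is Bayes-optimal for $P$ and is the sign of a score of order $1$ and range $M+1$. As the training and test sizes grow, the bound of [1, Theorem 3.1] for collective $k$, with suboptimality $\varepsilon=0$, converges almost surely to $S_k^*\ge1-\theta$.*

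## 3 Signal Planting against Logistic Training

Let $f_D$ minimize $\mathbb E_P\log(1+e^{-yf(x)})$ over $\mathcal F_D$. Since $P$ has full support, this risk is coercive and strictly convex, so $f_D$ exists and is unique. By convexity, empirical minimizers converge to it almost surely, also under a vanishing ridge penalty.

**Theorem 3.1 (Success under logistic training).** *For every $D\ge1$ there are $c,C,M_0>0$, depending only on $(D,\theta,\bar\alpha)$, such that for all even $M\ge M_0$,*
$$\frac12+c\,M^{-1/2^D}\;\le\;G_{\rm w}(f_D)\;\le\;\frac12+C\,M^{-1/2^D}.$$
*The same bounds hold for every score $f$ with $\max_x|f(x)-f_D(x)|\le M^{-2}$. In particular, they hold almost surely for the empirical minimizer once the training set is large enough.*

The advantage over chance is therefore of order $M^{-1/2}$ for logistic regression, $M^{-1/4}$ with pairwise interactions, and $M^{-1/8}$ for depth-three ensembles trained to optimality.

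**Intuitive Interpretation.** Collectives $k-1$ and $k$ differ only in feature $k$, so the model needs a term that reacts to this feature. That term is noise for every collective with a shorter pattern. A linear model exposes about $M$ collectives to it.

A higher-order model can multiply the term by a gate that is small unless the preceding features are planted. If a gate exposes $T$ collectives, one more factor averaging $v$ features reduces the exposure to about $v+T/v$, which is at best of order $\sqrt T$. After $D-1$ such factors, each collective's signal competes with $M^{1/2^{D-1}}$ comparable noise terms, and a final square root gives the rate.

**On the Consistency with Earlier Bounds.** Theorem 3.1 does not contradict [1], because $f_D$ is not Bayes-optimal. It shows that their optimality assumption cannot be replaced by exact logistic training over a class that contains a Bayes classifier.

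## 4 Signal Planting against Any Learner

The firm could change its loss or stop training early, and the collectives could change their masses or submit different data. We keep the goals $S_k$ fixed and bound all these options at once.

**Theorem 4.1 (Success of any score of limited range).** *There is $C=C(\theta)$ such that, for all $D\ge1$ and $1\le B\le M$, every score $f$ of order $D$ and range $B$ satisfies*
$$G_{\rm w}(f)\;\le\;\frac12+e^{CD^3}\Big(\frac BM\Big)^{1/(3\cdot2^D)}.$$

For example, trees of fixed depth with leaves of fixed precision need $2^{\Omega(M)}$ trees to beat chance by a constant. With more labels, average success can be driven toward zero.

**Corollary 4.2 (Several labels).** *Suppose there are $L$ labels, uniform and independent of the features under $P_0$, and collective $k$ targets $k\bmod L$. The bound of [1] at $\varepsilon=0$ is still asymptotically at least $1-\theta$ for every collective. Consider any argmax of $L$ scores of order $D$, with ties broken in a fixed order, whose pairwise differences have range $B\in[1,M]$. Its average success is at most $1/L+L^2e^{CD^3}(B/M)^{1/(3\cdot2^D)}$.*

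**On the Tightness of the Bound.** The range restriction is necessary, since Proposition 2.2 attains the guarantee with $B=M+1$. Moreover, $f_D$ can be rounded to range $O(\log M)$ within the tolerance of Theorem 3.1 (Appendix A.2). Hence the exponent cannot exceed $1/2^D$.

## 5 Recovering the Guarantee

The preceding bounds deteriorate quickly with $D$. The next result shows that a slowly growing order does serve all the collectives.

**Theorem 5.1 (Sufficient order).** *Let $M\ge6$, let $t\ge1$ be an integer, and set $D=t+\lceil\log_2\log_2M\rceil$.*

*(i) Some score $f$ of order $D$ and range $(D+2)\log_2(M+2)$ has $S_k(f)\ge S_k^*-64(t+9)\theta^t$ for every $k$.*

*(ii) The logistic minimizer has $G_{\rm w}(f_D)\ge G^*-C\big(t\theta^t+\frac{\log M}{M}\big)$, where $C=C(\theta,\bar\alpha)$.*

**Corollary 5.2 (Critical order).** *Fix $\theta<\frac12$ and a success level in $(\frac12,1-\theta)$, and let $\log_2^2M\le B\le\sqrt M$. Let $D^*$ be the least order at which a score of range $B$ reaches this level, in either $G_{\rm w}$ or $G_{\min}$. As $M\to\infty$,*
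$$\log_2\log M-O(\log\log\log M)\;\le\;D^*\;\le\;\log_2\log M+O(1).$$

## 6 Conclusion

Masses and pointwise conflicts determine success against a Bayes classifier. Against a model of fixed interaction order, a long chain of nested patterns can bring average success down to chance although every collective has a strong guarantee. For the nested family, we found the exact rate under logistic training and the leading term of the order that removes the obstruction.

The results concern one family, and we have not optimized the constants or evaluated them for small $M$. The comparison with [1] is made with unlimited data, although Theorem 4.1 holds at every sample size. The factor of three in its exponent remains open.

**Societal Impact.** A collective that relies on a Bayes-classifier guarantee may overestimate its influence on a simple model. The same constructions apply to harmful coordinated edits.

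## Appendix A: Proofs

### A.1 Tools and Proof of Proposition 2.2

Write $\partial_if=f|_{x_i=1}-f|_{x_i=0}$, $\kappa=(1-\theta)/\theta\ge1$, and $z_i=(x_i-\theta)/(1-\theta)\in[-1,1]$. Under $q_k$ we have $z_i=1$ for $i\le k$. The coordinates $i>k$ are *free*: $z_i$ has mean $0$ and variance $1/\kappa$, and $\mathbb E_k[z_if]=\theta\,\mathbb E_k\partial_if$.

We use four known facts. The first three concern independent $\mathrm{Bernoulli}(\theta)$ bits.

- **(F1) Poincaré inequality [15].** $\operatorname{Var}f\le\sum_i\mathbb E(\partial_if)^2$.
- **(F2) Hypercontractivity [15, Chapter 10].** If $\deg f\le D$, then $\mathbb Ef^4\le(9/\theta)^D(\mathbb Ef^2)^2$. By Paley–Zygmund, $|f|\ge\frac12(\mathbb Ef^2)^{1/2}$ with probability at least $\beta_D:=\frac12(\theta/9)^D$.
- **(F3) Isoperimetry [14].** If $V(x)$ counts the coordinates whose flip changes membership in a set $A$, then $\mathbb E\sqrt V\ge c_\theta\,\mathbb P(A)(1-\mathbb P(A))$ for some $c_\theta>0$.
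- **(F4) Average sensitivity [13, Theorem 2].** Let $d\ge2$ and $m\ge3$. At a uniform point of $\{\pm1\}^m$, the expected number of flips that change the sign of a degree-$d$ polynomial is at most $\sqrt m\,(\log m)^{O(d\log d)}2^{O(d^2\log d)}$.

We couple the collectives by drawing $x\sim q_0$ and setting $u_k=g_k(x)$. For a score $f$, let
$$X_k=\sigma_k\big(\mathbf 1\{f(u_k)>0\}-\mathbf 1\{f(u_{k-1})>0\}\big).$$
With $p_k=\mathbb P_k[f>0]$ and $M$ even, we have $G_{\rm w}-\frac12=\frac1M\sum_{k\ge1}\sigma_kp_k$ and $\sum_k\mathbb EX_k=2\sum_{k\ge1}\sigma_kp_k+p_0-p_M$. Therefore
$$\Big|G_{\rm w}(f)-\frac12-\frac1{2M}\sum_{k=1}^M\mathbb EX_k\Big|\le\frac1{2M}.\tag{1}$$

*Proof of Proposition 2.2.* Since $q_k(x)=\theta^{-k}q_0(x)\mathbf 1\{r(x)\ge k\}$,
$$P(x,1)-P(x,-1)=\frac{\bar\alpha}Mq_0(x)\sum_{k=1}^{r(x)}\sigma_k\theta^{-k}.$$
This vanishes if $r(x)=0$, and is otherwise nonzero with sign $\sigma_{r(x)}$.

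With $x_{M+1}=0$, the score $\sum_{j=0}^M\sigma_j2^{-j}(1-x_{j+1})$ has the sign of its first nonzero term, which is $j=r(x)$. Its values are multiples of $2^{-M}$ in $(-2,2)$.

For two labels and $\varepsilon=0$, the margin in [1, Theorem 3.1] converges almost surely to $P(x,\sigma_k)-P(x,-\sigma_k)$ at each planted $x$, and all radii vanish. The limiting margin is nonzero, so the bound converges to $S_k^*\ge\mathbb P_k[r=k]\ge1-\theta$. ∎

### A.2 Proof of Theorem 3.1

The proof has six steps.

1. We find the optimal gates.
2. We use them to describe the least-squares score $H$.
3. We show that the nearby derivatives of $H$ are almost constant.
4. We bound the probability that $H$ is near zero from both sides.
5. We show that $f_D/2$ is close to $H$.
6. We count the sign changes in (1).

Constants may depend on $(D,\theta,\bar\alpha)$, and $M$ is large. Put
$$w_s=M^{1/2^s},\qquad w=w_{D-1},\qquad k_0=(D-1)\lceil\sqrt M\rceil .$$
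The claimed advantage is of order $w^{-1/2}$. Let $\omega_0=M(1-\bar\alpha)/\bar\alpha\ge1$ and $\omega_k=1$ for $k\ge1$, and define $Q_n(h)=\sum_{k=0}^n\omega_k\|h\|_k^2$.

*Step 1.* For $n\le M$, let $T_s(n)$ be the minimum of $Q_n(\ell)$ over polynomials of degree at most $s$ in $x_1,\dots,x_n$ with $\ell(\mathbf 1)=1$. Call the minimizer $\ell_{s,n}$. Then $\ell_{0,n}=\ell_{s,0}=1$, $T_0(n)=\omega_0+n$ and $T_s(0)=\omega_0$.

For $s,n\ge1$, write $\ell=\ell'+z_n\ell''$, where $\ell',\ell''$ depend on $x_1,\dots,x_{n-1}$ and have degrees at most $s$ and $s-1$. Then
$$Q_n(\ell)=1+Q_{n-1}(\ell')+Q_{n-1}(\ell'')/\kappa .$$
Put $a=T_s(n-1)$ and $b=T_{s-1}(n-1)/\kappa$. Minimizing $(1-\lambda)^2a+\lambda^2b$ over $\lambda=\ell''(\mathbf 1)$ gives $\lambda_{s,n}=a/(a+b)$ and
$$T_s(n)=1+\frac{ab}{a+b},\qquad \ell_{s,n}=(1-\lambda_{s,n})\ell_{s,n-1}+\lambda_{s,n}z_n\ell_{s-1,n-1}.\tag{2}$$

The map $(a,b)\mapsto1+ab/(a+b)$ is increasing in both arguments, is $1$-Lipschitz in $a$, and is at least $a$ when $a\le\sqrt b$. This has two consequences.

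- If $b\ge b^-$ at every step, then $T_s(n)\ge\min(\omega_0,\sqrt{b^-})$.
- If $b\le b^+$ at the last $t$ steps, then $T_s(n)\le t+b^+/t$, by induction on $t$.

Taking $t=\lceil w_s\rceil$ and inducting on $s\le D-1$, we get $T_s(n)\ge cw_s$ for all $n$, and $T_s(n)\le Cw_s$ for $n\ge s\lceil\sqrt M\rceil$. In particular, $\lambda_{s,n}\asymp1/w_s$ for $n>k_0$ and $1\le s\le D-1$.

By (2), $\ell_{s,n}$ is a convex combination of monomials in $z$. The $q_k$-expectation of a product of two such monomials is nondecreasing in $k$, hence so is $\|\ell_{s,n}\|_k$. Thus
$$\|\ell_{s,n}\|_k^2\le\frac{T_s(n)}{n-k+1}\qquad(k\le n).\tag{3}$$

Let $\pi_s(i,n)$ be the total coefficient of the monomials of $\ell_{s,n}$ that contain $z_i$, so that $|\partial_i\ell_{s,n}|\le2\pi_s(i,n)$. We have $\pi_0=0$, $\pi_s(i,i)=\lambda_{s,i}$, and for $n>i$,
$$\pi_s(i,n)=(1-\lambda_{s,n})\pi_s(i,n-1)+\lambda_{s,n}\pi_{s-1}(i,n-1).$$
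Summing over $i<n\le M$ gives
$$\pi_s(i,M)+\sum_n\lambda_{s,n}\pi_s(i,n-1)=\lambda_{s,i}+\sum_n\lambda_{s,n}\pi_{s-1}(i,n-1).$$
By induction on $s$, these two identities give, for $i>k_0$,
$$\pi_s(i,n)\le C/w_s,\qquad\sum_{n=i}^M\pi_s(i,n)\le C.\tag{4}$$
From now on we omit the index $s=D-1$.

*Step 2.* Let $H$ minimize $Q_M(h)-2\sum_{k\ge1}\sigma_k\mathbb E_kh$ over $\mathcal F_D$. Every $h\in\mathcal F_D$ can be written as $m_0+\sum_jz_jh_j(x_1,\dots,x_{j-1})$ with $\deg h_j\le D-1$. Put $d_j=h_j(\mathbf 1)$ and $m_k=\mathbb E_kh=m_0+\sum_{j\le k}d_j$. Orthogonality gives
$$\|h\|_k^2=m_k^2+\frac1\kappa\sum_{j>k}\|h_j\|_k^2,\qquad Q_M(h)=\sum_k\omega_km_k^2+\frac1\kappa\sum_jQ_{j-1}(h_j).$$
Hence
$$H=m_0+\sum_{j=1}^Md_jz_j\ell_{j-1},$$
where $(m_k)$ minimizes $\sum\omega_km_k^2+\sum b_jd_j^2-2\sum_{k\ge1}\sigma_km_k$ and $b_j=T(j-1)/\kappa$. By Step 1, $b_j\ge cw$ for all $j$, and $b_j\le Cw$ for $j>k_0$.

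Put $J_j=b_jd_j$ and $J_{M+1}=0$. The stationarity conditions are $\omega_0m_0=J_1$ and $m_k+J_k-J_{k+1}=\sigma_k$ for $1\le k\le M$. For $e_k=J_k-\sigma_k/2$, they give
$$e_{k+1}-e_k=m_k,\qquad e_2-e_1=\Big(\frac1{\omega_0}+\frac1{b_1}\Big)J_1,\qquad e_{k+1}-2e_k+e_{k-1}=\frac{J_k}{b_k}\quad(2\le k\le M).$$
Thus $J_k\le0$ where $e$ attains its maximum on $\{1,\dots,M+1\}$, and $J_k\ge0$ where it attains its minimum. It follows that, for all $k$,
$$|e_k|\le\tfrac12,\qquad0\le\sigma_kJ_k\le1,\qquad|d_k|\le C/w.$$

The sum of $m_k$ over any interval of $\{1,\dots,M\}$ is at most $1$ in absolute value, and the increments of $m$ are $O(1/w)$. Intervals of length $\lceil\sqrt w\rceil$ therefore give $|m_k|\le C/\sqrt w$. The same holds for $m_0=J_1/\omega_0$. With (3),
$$\|H\|_k^2\le\frac Cw+\sum_{j>k}\frac{J_j^2}{b_j(j-k)}\le\frac{C\log M}w\qquad(0\le k\le M).\tag{5}$$
Optimality of $H$ under rescaling also gives
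$$Q_M(H)=\sum_{k\ge1}\sigma_km_k=\sum_{k\text{ even}}d_k\le CM/w.\tag{6}$$

Call $k$ *strong* if $\sigma_kJ_k\ge\frac14$. Since $\sigma_kJ_k+\sigma_{k+1}J_{k+1}=1-\sigma_km_k\ge\frac12$, one of any two consecutive indices is strong. We claim that, for a large constant $C_1$, every index in
$$\mathcal K=[\,k_0+C_1\sqrt w,\ M-C_1\sqrt w\,]$$
is strong.

For $k>k_0$, the difference $T(k)-T(k-1)$ equals $1$ if $D=1$ and $1-\lambda_kT(k-1)=O(1)$ otherwise. So $\tilde e_k=e_k+\sigma_k/(8b_k)$ satisfies
$$\tilde e_{k+1}-2\tilde e_k+\tilde e_{k-1}=\tilde e_k/b_k+O(w^{-2})\qquad(k_0+2\le k<M).$$
Suppose $\tilde e_k\ge\frac18$ for some $k\in\mathcal K$. The second difference there is at least $c/w$, so one neighbor is larger. Continuing in that direction, the increments grow by at least $c/w$ at each step. Within $O(\sqrt w)$ steps this contradicts $|\tilde e|\le1$. The case $\tilde e_k\le-\frac18$ is symmetric. Hence $|e_k|\le\frac14$ on $\mathcal K$, which proves the claim.

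*Step 3.* Let $k_0<k\le i\le\min(M,k+\eta w)$, where $\eta\le\frac14$ is a small positive constant. We have
$$\partial_iH=\frac{d_i\ell_{i-1}}{1-\theta}+\sum_{j>i}d_jz_j\,\partial_i\ell_{j-1}.$$
Under $q_k$, the terms of the sum are centered and orthogonal. By (4), its variance is at most $Cw^{-2}\sum_n\pi(i,n)^2\le Cw^{-3}$. By (F1) and (4), $\operatorname{Var}_k\ell_{i-1}\le C/w$. If $\eta$ is small enough, then also
$$1\ge\mathbb E_k\ell_{i-1}\ge1-\sum_{k<j<i}\pi(j,i-1)\ge\tfrac12 .$$
Writing $\mu_{k,i}=\mathbb E_k\partial_iH$, we conclude that, for some $c_1>0$,
$$\operatorname{Var}_k(\partial_iH)\le Cw^{-3},\qquad|\mu_{k,i}|\le C/w,\qquad\sigma_i\mu_{k,i}\ge c_1/w\ \text{ if $i$ is strong}.\tag{7}$$

Let $I_k$ be the set of strong indices in $(k,\min(M,k+\eta w)]$. Then $|I_k|\le w$ and $|I_k|+1\ge c\min(w,M-k+1)$.

*Step 4.* We first show that, for every fixed $K$ and all $k>k_0$,
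$$\mathbb P_k[|H|\le K/w]\le\frac{C_K}{\sqrt{\min(w,M-k+1)}}.\tag{8}$$
This is trivial if $I_k$ is empty. Otherwise, let $\psi$ be $wH$ clipped to $[-K-c_1,K+c_1]$, and let $i\in I_k$. By (7), $\sigma_i\partial_iH\ge c_1/(2w)$ outside an event of probability $C/w$. When this inequality holds, $\sigma_i\partial_i\psi$ is nonnegative, and it is at least $c_1/2$ if $|H|\le K/w$. Therefore
$$(K+c_1)\sqrt{|I_k|}\ge\mathbb E_k\Big[\psi\sum_{i\in I_k}\sigma_iz_i\Big]=\theta\sum_{i\in I_k}\mathbb E_k[\sigma_i\partial_i\psi]\ge\theta|I_k|\Big(\frac{c_1}2\mathbb P_k[|H|\le K/w]-\frac{C_K}w\Big),$$
which gives (8).

We next show that, for some constant $K$ and at least $cM$ indices $k\in[M/4,M/2]$,
$$\mathbb P_k[|H|\le K/w]\ge c/\sqrt w.\tag{9}$$
By (6), at least half of these indices have $\|H\|_k^2\le C/w$. Fix one and put $I=I_k$, so that $|I|\asymp w$. Decompose
$$H=A+\Lambda+\rho,\qquad A=\mathbb E_k[H\mid x_i,\ i\notin I],\qquad\Lambda=\sum_{i\in I}\mu_{k,i}(x_i-\theta).$$
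The three parts behave as follows.

- With probability at least $\frac12$, $|A|\le C_2/\sqrt w$ for a constant $C_2$.
- The sum $\Lambda$ has variance $\asymp1/w$ and independent terms of size $O(1/w)$. By Berry–Esseen, each of the events $\pm\Lambda>(C_2+1)/\sqrt w$ has probability bounded below.
- By (F1) in the coordinates $I$ and (7), $\mathbb E_k\rho^2\le Cw^{-2}$. Hence $\mathbb P_k[|\rho|>1/\sqrt w]\le C/w$.

So, with probability at least $\frac13$ over the coordinates outside $I$, both signs of $H$ have conditional probability bounded below. By (F3), $\mathbb E_k\sqrt V\ge c$, where $V$ counts the $i\in I$ whose flip changes $\operatorname{sgn}H$.

If $|H|>K/w$, every such $i$ has $|\partial_iH|>K/w$. For large $K$, (7) and Chebyshev's inequality bound the expected number of $i\in I$ with $|\partial_iH|>K/w$ by $C/K^2$. Thus
$$c\le\sqrt w\,\mathbb P_k[|H|\le K/w]+C/K,$$
and a large $K$ gives (9).

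*Step 5.* Put $F^*=f_D/2$, $h=F^*-H$ and $v_k=\|h\|_k$. The logistic loss equals $\log(2\cosh(f/2))-yf/2$. The first-order conditions for $f_D$ and $H$ therefore give
$$\sum_k\omega_k\mathbb E_k[h\tanh F^*]=\sum_{k\ge1}\sigma_k\mathbb E_kh=\sum_k\omega_k\mathbb E_k[hH],$$
and so
$$\sum_k\omega_k\mathbb E_k[h(\tanh F^*-\tanh H)]=\sum_k\omega_k\mathbb E_k[h(H-\tanh H)].$$

On the right, $|H-\tanh H|\le|H|^3$. By Hölder's inequality, (F2) and (5), the $k$th expectation is at most $C\nu v_k$, where $\nu=(\log M/w)^{3/2}$.

On the left, the integrand is nonnegative, and it is at least $c\min(v_k^2,v_k)$ when $|H|\le1$ and $|h|\ge v_k/2$. By (F2) and (5), this event has probability at least $\beta_D/2$. Hence
$$\sum_k\omega_k\min(v_k^2,v_k)\le C\nu\sum_k\omega_kv_k .$$
Since $\nu\to0$, we have $C\nu v\le\frac12\min(v^2,v)+C'\nu^2$ for all $v\ge0$. Therefore
$$\sum_k\omega_k\min(v_k^2,v_k)\le CM\nu^2.\tag{10}$$

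Let $f$ be within $M^{-2}$ of $f_D$, and put $F=f/2$ and $\gamma=c_1/4$. By Chebyshev's inequality and (10),
$$\sum_{k=0}^M\mathbb P_k[|F-H|>\gamma/w]\le\sum_k\min(1,Cw^2v_k^2)\le\frac{CM\log^3M}w.\tag{11}$$

*Step 6.* Use the coupling of (1). For $j>k_0$, let $\mathcal G_j$ be the event that $|F-H|\le\gamma/w$ at both $u_j$ and $u_{j-1}$, and that $|\partial_jH(u_j)-\mu_{j,j}|\le\gamma/w$. By (7) and (11),
$$\sum_{j>k_0}\mathbb P(\mathcal G_j^c)=o(M/\sqrt w).$$

We have $H(u_j)-H(u_{j-1})=(1-x_j)\partial_jH(u_j)$. On $\mathcal G_j$, the event $X_j\ne0$ therefore forces $|H(u_j)|\le C/w$. Also $k_0=o(M/\sqrt w)$, because $k_0=0$ for $D=1$ and $w\le\sqrt M$ otherwise. Summing (8) gives
$$\sum_j\mathbb E|X_j|\le\frac{CM}{\sqrt w},\qquad\sum_{j\notin\mathcal K}\mathbb E|X_j|\le k_0+Cw^{1/4}+o\Big(\frac M{\sqrt w}\Big)=o\Big(\frac M{\sqrt w}\Big).$$
With (1), the first estimate proves the upper bound.

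For $j\in\mathcal K$, on $\mathcal G_j$, the quantity $\sigma_j(F(u_j)-F(u_{j-1}))$ is $0$ if $x_j=1$ and at least $\gamma/w$ if $x_j=0$. In particular $X_j\ge0$ on $\mathcal G_j$, so
$$\sum_j\mathbb EX_j\ge\sum_{j\in\mathcal K}\mathbb E|X_j|-o(M/\sqrt w).$$

Take $K$ and $k$ as in (9), and fix an integer $t>1+K/\gamma$. The indices $j\in(k-2t,k]$ lie in $\mathcal K$, and their bits $x_j$ are independent of $u_k$. Given $u_k$, with probability at least $\theta^{2t}$, the zero bits among them are exactly the $t$ with $\sigma_j=\operatorname{sgn}F(u_k)$.

Suppose this happens, $|H(u_k)|\le K/w$, and all these $\mathcal G_j$ hold. Then $F$ starts within $(K+\gamma)/w$ of zero at $u_k$ and moves at least $t\gamma/w$ toward the opposite sign by $u_{k-2t}$. Some $X_j$ is thus nonzero, and
$$\sum_{k-2t<j\le k}\big(\mathbb E|X_j|+\mathbb P(\mathcal G_j^c)\big)\ge\theta^{2t}c/\sqrt w .$$
Summing over the $cM$ indices of (9) counts each $j$ at most $2t$ times. Hence $\sum_j\mathbb EX_j\ge cM/\sqrt w$, and (1) gives the lower bound. ∎

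*Rounding.* By (5) and (10), $\|f_D\|_0\le C$. Its coefficients in the $z$-monomials are therefore bounded, and $|f_D|\le CM^D$. Rounding its coefficients in the $x$-monomials to multiples of $M^{-D-3}$ changes it by at most $M^{-2}$ and gives range $O(\log M)$.

### A.3 Proof of Theorem 4.1 and Corollary 4.2

We prove that
$$\frac1M\sum_{k=1}^M\mathbb E|X_k|\le e^{CD^3}\epsilon^{1/3},\qquad\text{where }\tau=B/M,\quad\epsilon=\tau^{1/2^D}.\tag{12}$$
The theorem then follows from (1). We restrict $f$ at random, show that its relevant derivative is usually small in norm, and convert this into a bound on sign changes.

Rescale $f$ so that its nonzero absolute values lie in $[1,2^B]$, and then replace it by $2f-1$. The classifier is unchanged, and now $1\le|f|\le2^{B+2}$ everywhere.

*Step 1.* Let $m\ge3$ be an integer. Independently of $x\sim q_0$, let $R$ contain each coordinate independently with probability $1/m$. Let $\phi_k$ be the polynomial in the coordinates $R\cap(k,M]$ obtained from $f$ by setting the first $k$ coordinates to $1$ and the remaining coordinates outside $R$ to their values in $x$. Define $\phi_k'$ in the same way with coordinate $k$ set to $0$. Then $\psi_k=\phi_k-\phi_k'$ has degree at most $D-1$.

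Norms in this proof are $L^2$ norms over the unfixed $\mathrm{Bernoulli}(\theta)$ coordinates. Superscripts $=s$ and $\ge s$ select degrees in the orthogonal basis of $z$-monomials. Define
$$U_s(\phi)=\big(1+\|\phi^{\ge s}\|^2\big)^{1/2},\qquad W_s=\min\big(U_s(\phi_k),U_s(\phi_k')\big),$$
$$\xi_s=\log\Big(1+\frac{\|\psi_k^{\ge s}\|}{W_{s+1}}\Big),\qquad\zeta_s=\log\Big(1+\frac{\|\psi_k^{=s}\|^2}{W_{s+1}^2}\Big),$$
with the dependence on $k$ suppressed. Note that $W_{s+1}\le W_s$ and $\xi_D=0$.

Fix $1\le s\le D$. The triangle inequality gives $\log W_s\ge\log U_s(\phi_k)-\xi_s$. If $k\notin R$, then $\phi_{k-1}$ is $\phi_k$ or $\phi_k'$, so $U_s(\phi_{k-1})\ge W_s$. If $k\in R$, then $\phi_{k-1}=\theta\phi_k+(1-\theta)\phi_k'+(1-\theta)z_k\psi_k$, and expanding gives
$$U_s(\phi_{k-1})^2=\theta U_s(\phi_k)^2+(1-\theta)U_s(\phi_k')^2+\theta(1-\theta)\|\psi_k^{=s-1}\|^2.$$
By concavity of the logarithm and $\theta(1-\theta)\ge\theta/2$, both cases satisfy
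$$\log U_s(\phi_{k-1})-\log U_s(\phi_k)\ge\frac\theta4\,\zeta_{s-1}\mathbf 1\{k\in R\}-\xi_s.$$

Summed over $k$, the left side is at most $(B+3)\log2\le3B$. The event $\{k\in R\}$ is independent of $(\phi_k,\phi_k')$. Let bars denote averages over $k$, $R$ and $x$, and put $A=4m/\theta$ and $y_s=\bar\xi_s+3\tau$. We obtain
$$\bar\zeta_{s-1}\le Ay_s.\tag{13}$$

*Step 2.* For $a\ge0$ we have $\log(1+a)\le2\sqrt{\log(1+a^2)}+\log(1+a^2)$. Splitting $\psi_k^{\ge s-1}=\psi_k^{=s-1}+\psi_k^{\ge s}$ therefore gives
$$\xi_{s-1}\le\xi_s+2\sqrt{\zeta_{s-1}}+\zeta_{s-1}.$$
By Jensen's inequality and (13), $y_{s-1}\le4\sqrt{Ay_s}$ whenever $Ay_s\le1$.

Suppose $16A^2\epsilon^2\le1$. Starting from $y_D=3\tau$, downward induction gives $y_s\le16A\,\tau^{2^{s-D}}$ for $1\le s\le D$. With (13), this yields $\bar\zeta_0+\bar\xi_1\le32A^2\epsilon^2$.

Let $\gamma=\sqrt{\beta_D}/4$ and $\mathcal B_k=\{\|\psi_k\|>\gamma\|\phi_k\|\}$. Since $|f|\ge1$, we have $W_2\le W_1\le\sqrt2\|\phi_k\|$. On $\mathcal B_k$, either $\|\psi_k^{=0}\|\ge\gamma W_1/2$ or $\|\psi_k^{\ge1}\|\ge\gamma W_2/2$, so $\zeta_0+\xi_1\ge\gamma^2/8$. Markov's inequality gives
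$$\frac1M\sum_k\mathbb P(\mathcal B_k)\le256A^2\epsilon^2/\gamma^2.\tag{14}$$
This also holds trivially when $16A^2\epsilon^2>1$.

*Step 3.* Let $\mathcal E_k$ be the set of $x$ for which $f^2\le(\partial_kf)^2$ at $g_k(x)$. It is a polynomial threshold set of degree at most $2D$, and $X_k\ne0$ implies $x\in\mathcal E_k$.

Obtain $x'$ from $x$ by resampling the coordinates in $R$. Condition on $R$ and the coordinates outside it. This determines $\mathcal B_k$ and makes $x$ and $x'$ independent. Outside $\mathcal B_k$, (F2) and Chebyshev's inequality show that $|\phi_k|\ge\|\phi_k\|/2>|\psi_k|$ at $x'$ with probability at least $\beta_D-4\gamma^2\ge\beta_D/2$. Hence
$$\mathbb P[x\in\mathcal E_k]\le\mathbb P(\mathcal B_k)+\frac2{\beta_D}\,\mathbb P[x\in\mathcal E_k,\ x'\notin\mathcal E_k].\tag{15}$$

We bound the last probability by the block reduction of [16, 17]. Draw independent $x^+,x^-\sim q_0$, and assign the coordinates independently and uniformly to $m$ blocks. For $\varsigma\in\{\pm1\}^m$, let $x^\varsigma$ copy block $l$ from $x^{\varsigma_l}$. Membership of $x^\varsigma$ in $\mathcal E_k$ is a threshold function of $\varsigma$ of degree at most $2D$. Flipping a uniform coordinate of a uniform $\varsigma$ produces a pair with the law of $(x,x')$. By (F4),
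$$\mathbb P[x\in\mathcal E_k,\ x'\notin\mathcal E_k]\le m^{-1/2}(\log m)^{O(D\log2D)}2^{O(D^2\log2D)}\le e^{CD^3}m^{-2/5},$$
where we used $(\log m)^a\le(10a)^am^{1/10}$.

By (14) and (15), the left side of (12) is at most $e^{CD^3}(m^2\epsilon^2+m^{-2/5})$. Taking $m=\lceil3\epsilon^{-5/6}\rceil$ proves (12). ∎

*Proof of Corollary 4.2.* At a point with $r(x)=k$, the limiting margin of [1] for collective $k$ is at least $\frac{\bar\alpha}Mq_0(x)\big(\theta^{-k}-\sum_{1\le j<k}\theta^{-j}\big)>0$. These points have $q_k$-probability at least $1-\theta$.

Along $u_1,\dots,u_M$, the prediction changes only when one of the $L(L-1)$ ordered score differences changes sign. On a stretch of $n$ indices with constant prediction, at most $n/L+1$ collectives succeed. Applying (12) to each difference gives the bound. ∎

### A.4 Proof of Theorem 5.1 and Corollary 5.2

**Lemma A.1.** *Let $M,t,D$ be as in Theorem 5.1. For any $a_0,\dots,a_M\in[-1,1]$, there is $f\in\mathcal F_D$ with $|f|\le M+1$ and $\mathbb E_k(f-a_{r(x)})^2\le16(t+9)\theta^t$ for all $0\le k\le M$.*

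*Proof.* Put $s=\lceil\log_2\log_2M\rceil-1\ge1$, $v_i=2^{2^i+1}$, $n_0=t$ and $n_i=n_{i-1}+v_i$. Then $n_1=t+8$ and $n_{s+1}>M$. With the conventions $x_i=z_i=1$ for $i\le0$ and $x_{M+1}=0$, define
$$\chi_j=(1-x_{j+1})\prod_{l=0}^{t-1}x_{j-l}\ \prod_{i=1}^s\Big(\frac1{v_i}\sum_{l=n_{i-1}}^{n_i-1}z_{j-l}\Big),\qquad f=\sum_{j=0}^Ma_j\chi_j.$$
Each $\chi_j$ has degree at most $1+t+s=D$ and absolute value at most $1$.

Condition on $r(x)=r$. Under any $q_k$ with $k\le r$, the coordinates after $r+1$ remain free. We have $\chi_r=1$, and $\chi_j=0$ for all other $j\le r+t$. If $n_i\le j-r-1<n_{i+1}$, then the product of $t$ bits and the first $i$ averages in $\chi_j$ involve disjoint free coordinates. So $\mathbb E\chi_j^2\le\theta^t/(v_1\cdots v_i)$, and
$$\sum_{j>r}\mathbb E\chi_j^2\le\theta^t\sum_{i=0}^s\frac{v_{i+1}}{v_1\cdots v_i}=\theta^t\sum_{i=0}^s2^{3-i}\le16\theta^t.$$

If $r<j'\le j-(t+9)$, the first average in $\chi_j$ uses only free coordinates. These appear neither in $\chi_{j'}$ nor in the other factors of $\chi_j$, so $\mathbb E\chi_j\chi_{j'}=0$. Splitting the indices $j>r$ into residue classes modulo $t+9$ and applying Cauchy–Schwarz finishes the proof. ∎

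*Proof of Theorem 5.1.* (i) Apply the lemma with $a_j=\sigma_j$. Under each $q_k$, we have $|f-\sigma_r|\le\frac12$ except with probability $64(t+9)\theta^t$. Round the coefficients in the $x$-monomials to multiples of $\frac14(M+1)^{-D}$. This changes $f$ by at most $\frac14$ and gives the stated range.

(ii) By enlarging $C$, we may assume $\omega_0=M(1-\bar\alpha)/\bar\alpha\ge1$. Given $x$, the probability of label $y$ under $P$ is proportional to
$$N_y=\frac{\omega_0}2+\sum_{1\le k\le r(x),\ \sigma_k=y}\theta^{-k}.$$
Since $N_y\le(N_{-y}+1)/\theta\le3N_{-y}/\theta$, the true log-odds are a function of $r(x)$ bounded by $\log(3/\theta)$. The logistic loss has second derivative at most $\frac14$. By the lemma, some member of $\mathcal F_D$ has risk within $Ct\theta^t$ of that of the true log-odds, and hence so does $f_D$.

This excess risk is the mean Kullback–Leibler divergence between the true and predicted label distributions. If $r\ge1$ and $\theta^{-r}\ge\omega_0$, then
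$$\frac{|N_1-N_{-1}|}{N_1+N_{-1}}\ge\frac{(1-\theta)\theta^{-r}}{3\theta^{-r}}\ge\frac16 .$$
By Pinsker's inequality, predicting the wrong sign at such a point costs divergence at least $1/72$. For all but the first $O(\log M)$ collectives, $q_k$ is supported on such points. Therefore
$$\frac1M\sum_{k=1}^M\mathbb P_k[\operatorname{sgn}f_D\ne\sigma_r]\le C\Big(t\theta^t+\frac{\log M}M\Big),$$
which proves (ii). ∎

*Proof of Corollary 5.2.* The upper bound is Theorem 5.1(i) with a large constant $t$, since the range there is eventually below $\log_2^2M$. For the lower bound, $G_{\min}\le G_{\rm w}$ and $\log(M/B)\ge\frac12\log M$. Theorem 4.1 then requires $2^DD^3\ge c\log M$, which gives the claim. ∎
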